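# Sharp Convergence Rates for Sum-of-Squares Probabilistic Reachable Sets of Saturated Schur Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately polynomial certificates can describe the probabilistic reachable sets used in stochastic tube MPC with hard input constraints. The plant is Schur stable, the saturated feedback gain is fixed but arbitrary, and the disturbance has finite moments and a positive, weakly differentiable density. We give a sum-of-squares hierarchy that bounds the probability that the error lies outside a polyhedron, for all causal nominal inputs and at all times. At order $d$ it uses disturbance moments up to degree $2d$. Its excess over the exact worst-case probability is at most a constant divided by a partial sum of Carleman's series, uniformly in time. For tails of type $\exp(-|w|^\alpha)$ this bound is sharp on every instance: the excess is of order $d^{-(1-1/\alpha)}$ if $\alpha>1$, of order $1/\log d$ if $\alpha=1$, and does not vanish if $\alpha<1$. In contrast, a single geometric drift condition followed by Markov's inequality can be arbitrarily conservative at every degree.

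## I. Introduction

Stochastic Model Predictive Control (SMPC) trades a small probability of constraint violation for performance, and it accommodates disturbances of unbounded support. Tube-based schemes do so at the online cost of nominal MPC. A probabilistic reachable set (PRS) of the prediction error is computed offline and subtracted from the state constraints [1]. Any excess in that set is lost from the feasible region, so the accuracy of the PRS largely decides how conservative the controller is.

Hard input limits make this computation difficult, because the error dynamics become nonlinear and depend on nominal inputs that are not known offline. Saturated disturbance feedback [2] and open-loop contraction bounds [3] avoid the difficulty. Karam, Tacchi-Bénard and Fiacchini [4] address it by placing the saturation in the error model and deriving ellipsoidal PRS from a common quadratic Lyapunov function. They identify Markov's inequality and the fixed geometry as sources of conservatism, and propose higher moments and the moment sum-of-squares (SOS) hierarchy as the remedy. Their sequel [5] uses polynomial drift functions. It observes that raising the degree does not remove the loss due to Markov's inequality, and leaves that problem open [5, Rem. 2].

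The general theory of the hierarchy does not settle the question. Rates for dynamical and volume problems are available on compact sets [6], [7]. On unbounded sets, convergence has been obtained from moment determinacy, for Gaussian and exponential measures of semialgebraic sets [8] and for stationary averages of diffusions [9]. Those arguments pass to a limit and give no rate. The present problem combines an unbounded domain, a discontinuous objective, an adversarial input and an infinite horizon.

The contributions are as follows.

1. **A convergent hierarchy.** For Schur stable plants and disturbances satisfying Assumption 2, semidefinite programs approximate the exact worst-case violation probability within $O(1/\mathcal C_d)$, where $\mathcal C_d$ is a partial Carleman sum (Theorem 1). The bound is uniform in time, its order in $d$ does not depend on the dimension, and no common Lyapunov function is needed.
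2. **Matching lower bounds.** For tails of type $\exp(-|w|^\alpha)$ the rate is exact on every instance (Theorem 2). For Gaussian noise it is $d^{-1/2}$. Schur stability cannot be dropped (Proposition 3).
3. **Consequences for SMPC.** For bounded constraint sets and a divergent Carleman series, the tightening converges at the same rate to the exact homothetic one (Corollary 1). The certificates of [5] do not have this property (Proposition 5).

To our knowledge, no matching upper and lower rates were known for a moment-SOS hierarchy for stochastic dynamics on an unbounded state space.

The main step turns a pseudo-moment sequence of finite degree into random vectors that almost obey the saturated dynamics (Proposition 2). It is a quantitative counterpart of Nussbaum's theorem [10], and it draws on several known ideas. Reweighting by squares and polynomial kernels appear in [11], [12]. The truncation scheme of Appendix I adapts Bang's approach to quasi-analytic functions [13]. Truncated Carleman series were used in [14] to compare univariate distributions. The chain of certificates is an iterated Bellman inequality in the sense of [15].

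Section II states the problem. Section III constructs and analyzes the hierarchy, Section IV applies it to SMPC, and Section V gives an analytical example. The proof of Proposition 2 occupies Appendices I and II.

### A. Notation

The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $H_i$ is the $i$-th row of $H$. Polynomials of degree at most $2d$ form $\mathbb R[y]_{2d}$, and $\Sigma_{2d}$ is the cone of sums of squares among them. For polynomials $g=(g_l)$ of degree at most two, $\mathcal Q_d(g):=\Sigma_{2d}+\sum_l g_l\Sigma_{2d-2}$. We write $\|X\|_4:=(\mathbb E|X|^4)^{1/4}$ and $\hat\sigma(\eta):=\int\exp(\mathrm i\eta^\top z)\sigma(z)\,dz$.

The letters $C,c$ denote positive constants that may change between lines. They may depend on the problem data, including the dimensions and the noise law, but never on the order $d$ or on a time index.

## II. Problem Formulation

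Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$
subject to
$$\|u_k\|_\infty\le1,\qquad \Pr\{x_k\in\mathcal X\mid x_0\}\ge1-\varepsilon. \tag{1}$$
Here $\varepsilon\in(0,1)$ and $\mathcal X=\{x: Hx\le h\}$, where $H$ has $n_c\ge1$ rows of unit norm and $h>0$.

As in [4], write $x_k=z_k+e_k$ with $z_{k+1}=Az_k+Bv_k$ and $z_0=x_0$. The input is $u_k=\varphi(Ke_k+v_k)$, where $\varphi$ clips each component to $[-1,1]$. Then $e_0=0$ and
$$e_{k+1}=f(e_k,v_k)+w_k,\qquad f(e,v):=Ae+B\big(\varphi(Ke+v)-v\big). \tag{2}$$

The nominal input takes values in $\mathcal V=[-v_{\rm ss},v_{\rm ss}]^m$, with $0\le v_{\rm ss}\le1$. It is *admissible* if $(e_k,v_k)$ is adapted to a filtration $(\mathcal F_k)$ such that $w_k$ is independent of $\mathcal F_k$.

**Assumption 1 (Plant).** The matrix $A$ is Schur stable, and a number $\lambda\in(\rho(A)^2,1)$ is fixed.

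**Assumption 2 (Noise distribution).** The $w_k$ are i.i.d. copies of a vector $w$ with finite moments of all orders. Its density $f_w$ is bounded away from zero on every ball and has a weak gradient with $\int(1+|w|)|\nabla f_w|\,dw<\infty$.

Nondegenerate Gaussian laws qualify, as do all densities proportional to $\exp(-|w|^\alpha)$ with $\alpha>0$. The density is used only in the analysis. Nothing is assumed about $K$.

Two elementary consequences will be used repeatedly:
$$\mathbb E|e_k|\le C\ \text{ for all admissible inputs},\qquad \theta^\top w\ \text{ has density at most } C\ \text{ if } |\theta|=1. \tag{3}$$
The first holds because $f(e,v)-Ae$ is bounded. The second holds with $C=\int|\nabla f_w|$.

The candidate sets are the polyhedra $\mathcal R=\{e: He<b\}$ with $b>0$. The complement of $\mathcal R$ is denoted by $\mathcal S$.

**Definition 1 (Worst-case violation probability).** For $k\ge1$, let $p_k$ be the supremum of $\Pr\{e_k\in\mathcal S\}$ over admissible nominal inputs.

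Thus $\mathcal R$ is a horizon-$k$ PRS of level $\varepsilon$ for all admissible inputs exactly when $p_k\le\varepsilon$.

**Definition 2 (Carleman sum).** With $\mu_r:=\mathbb E(1+|w|)^r$, let
$$\mathcal C_d:=\sum_{r=1}^{2d}\mu_r^{-1/r}.$$

Carleman's condition is that $\mathcal C_d\to\infty$.

## III. Probabilistic Reachable Set Construction

### A. Polynomial Certificates

Put $y=(e,v,u)$, $\Pi y:=e$ and $Fy:=Ae+B(u-v)$. By [5, Prop. 1], the set
$$\mathcal G:=\{y: v\in\mathcal V,\ u=\varphi(Ke+v)\}$$
equals $\{g\ge0\}$, where $g$ collects, for $l=1,\dots,m$, the quadratics
$$v_{\rm ss}^2-v_l^2,\qquad 1-u_l^2,\qquad (K_le+v_l-u_l)(u_l\pm1). \tag{4}$$

For $V\in\mathbb R[e]_{2d}$, define $(\mathcal PV)(y):=\mathbb E\,V(Fy+w)$. This polynomial depends on the noise only through its moments up to degree $2d$. Consider the following conditions on $V_0,V_1,\ldots\in\mathbb R[e]_{2d}$:
$$V_0\in\Sigma_{2d},\qquad V_0-1\in\mathcal Q_d(H_ie-b_i),\quad i=1,\dots,n_c, \tag{5}$$
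$$V_j-\mathcal PV_{j-1}\in\mathcal Q_d(g). \tag{6}$$

The hierarchy consists of two families of semidefinite programs. The first treats a single time:
$$p_{k,d}:=\inf\{V_k(0):\ (5),\ (6)\text{ for }1\le j\le k\}. \tag{7}$$
The second treats all times from $T$ onward:
$$\begin{aligned}\bar p_{T,d}:=\inf\{p:\ &(5),\ (6)\text{ for }1\le j\le T,\quad V_T(0)\le p,\\ &\lambda V_T+(1-\lambda)p-\mathcal PV_T\in\mathcal Q_d(g)\}.\end{aligned} \tag{8}$$

Both values are at most one, since $V_j\equiv1$ is feasible. For $T=0$, program (8) is a drift condition combined with Markov's inequality, as in [5]. The chain (6) separates these two steps.

**Proposition 1 (Validity).** *Feasible points of (7) and (8) satisfy, respectively,*
$$\Pr\{e_k\in\mathcal S\}\le\mathbb EV_0(e_k)\le V_k(0),\qquad \Pr\{e_k\in\mathcal S\}\le\mathbb EV_0(e_k)\le p\quad(k\ge T).$$
*This holds for every $A$, every $\lambda\in(0,1)$, all adapted inputs in $\mathcal V$, and every disturbance whose moments up to degree $2d$, conditioned on $\mathcal F_k$, are the prescribed ones.*

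*Proof.* Condition (5) gives $V_0\ge\mathbf 1_{\mathcal S}$. Since $(e_t,v_t,u_t)\in\mathcal G$, condition (6) gives $\mathbb EV_{j-1}(e_{t+1})\le\mathbb EV_j(e_t)$. Iterating proves the first claim. In (8) we also have $\mathbb EV_T(e_{t+1})-p\le\lambda(\mathbb EV_T(e_t)-p)$. Hence $\mathbb EV_T(e_{k-T})\le p$, which proves the second. ∎

### B. Convergence Rate

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. There are $C>0$ and $\kappa\in(0,1)$, independent of $b$, such that for every $d\ge1$,*
$$0\le p_{k,d}-p_k\le\frac{C}{\mathcal C_d}\qquad\text{for all }k\ge1, \tag{9}$$
$$0\le \bar p_{T,d}-p_k\le\frac{C}{\mathcal C_d}+C\kappa^T\qquad\text{for all }k\ge T\ge1. \tag{10}$$

Under Carleman's condition, $O(\log\mathcal C_d)$ programs therefore describe the whole infinite horizon with vanishing error.

The proof has three ingredients. The first shows that the effect of an error decays with its distance from the final time. Define $J_0:=\mathbf 1_{\mathcal S}$ and
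$$\bar J_j(x):=\mathbb EJ_j(x+w),\qquad J_{j+1}(e):=\max_{v\in\mathcal V}\bar J_j(f(e,v)).$$
The functions $\bar J_j$ are continuous and $\mathcal V$ is compact, so dynamic programming gives $p_k=J_k(0)$. Fix a norm and a number $\varrho<\sqrt\lambda$ such that $\|Ae\|\le\varrho\|e\|$ for all $e$.

**Lemma 1.** *There is $\kappa\in(0,1)$ such that $\bar J_{j-1}$ and $J_j$ are Lipschitz with constant $C\kappa^j$ for all $j\ge1$.*

*Proof.* We use a coupling argument of Harris type; compare [16]. Choose $c_0$ such that
$$\|f(e,v)-f(e',v)\|\le\varrho\|e-e'\|+c_0,$$
and put $t_0=1+2c_0/(1-\varrho)$. Consider the metric $\mathsf d(e,e')=\mathbf 1_{e\ne e'}+\epsilon_0\|e-e'\|$ and two successors under the same $v$.

If $0<\|e-e'\|<t_0$, the successor densities overlap by at least some fixed $\pi_0>0$, because $f_w$ is bounded below on balls. A maximal coupling gives an expected distance of at most $1-\pi_0+\epsilon_0(t_0+2\mathbb E\|w\|)$. Fix $\epsilon_0>0$ so that this is at most $1-\pi_0/2$.

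If $\|e-e'\|\ge t_0$, use the same noise for both. The norm of the difference shrinks by a factor of at most $(1+\varrho)/2$, so $\mathsf d$ shrinks by a factor uniformly below one.

In both cases $\mathsf d$ contracts in expectation by some $\kappa<1$. Induction gives $|J_j(e)-J_j(e')|\le\kappa^j\mathsf d(e,e')$. For $|\eta|\le1$, Assumption 2 then yields
$$|\bar J_j(x+\eta)-\bar J_j(x)|=\Big|\int\big(J_j(x+w)-J_j(x)\big)\big(f_w(w-\eta)-f_w(w)\big)dw\Big|\le C\kappa^j|\eta|.$$
The bound for $J_{j+1}$ follows because $f(\cdot,v)$ is Lipschitz uniformly in $v$. ∎

The second ingredient is duality. The dual of (7) maximizes $\sum_{i=1}^{n_c}L^i(1)$ over the following linear functionals:

- $L^0,\dots,L^{n_c}$ on $\mathbb R[e]_{2d}$, with $L^0\ge0$ on $\Sigma_{2d}$ and $L^i\ge0$ on $\mathcal Q_d(H_ie-b_i)$ for $i\ge1$;
- $L_1,\dots,L_k$ on $\mathbb R[y]_{2d}$, nonnegative on $\mathcal Q_d(g)$.

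With $L_0:=\sum_{i=0}^{n_c}L^i$, the constraints are, for all $V\in\mathbb R[e]_{2d}$,
$$L_j(V)=L_{j+1}(\mathcal PV)\quad(0\le j<k),\qquad L_k(V)=V(0). \tag{11}$$

The dual of (8) has $k=T\ge1$, a further functional $L_*\ge0$ on $\mathcal Q_d(g)$, and a scalar $\zeta\ge0$. The last equation of (11) is replaced by
$$L_T(V)+\lambda L_*(V)=L_*(\mathcal PV)+\zeta V(0),\qquad(1-\lambda)L_*(1)+\zeta=1. \tag{12}$$
In both duals, $L_j(1)=1$ for $0\le j\le k$.

**Lemma 2.** *There is a constant $c_1$ such that each $L\in\{L_0,\dots,L_k,L_*\}$ of a dual feasible point satisfies*
$$L\big((\theta^\top y)^{2r}\big)\le c_1^{2r}\mu_{2r},\qquad|\theta|\le1,\quad1\le r\le d, \tag{13}$$
*where $y$ means $e$ for $L_0$. Neither program has a duality gap.*

*Proof.* For $0<t<1$, the binary form $t^{1-2r}a^{2r}+(1-t)^{1-2r}a'^{2r}-(a+a')^{2r}$ is nonnegative, hence SOS. Optimizing $t$ shows that $a\mapsto L(a^{2r})^{1/2r}$ is a seminorm on linear forms whenever $L$ is nonnegative on squares. This also applies to $L$ combined with expectation over $w$.

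The box constraints in (4) give $L(u_l^{2r})\le L(u_l^{2r-2})\le\dots\le L(1)$, and likewise for $v_l$. Let $\mathsf N(L)$ be the maximum of $L((\theta^\top e)^{2r})^{1/2r}$ over the dual unit ball of $\|\cdot\|$. For $L\ge0$ on $\mathcal Q_d(g)$, the triangle inequality gives
$$\mathsf N(L\circ\mathcal P)\le\varrho\,\mathsf N(L)+C\big(\mu_{2r}L(1)\big)^{1/2r}, \tag{14}$$
with $C$ independent of $r$.

In (11), $\mathsf N(L_k)=0$. In (12), both $\mathsf N(L_T)$ and $\sqrt\lambda\,\mathsf N(L_*)$ are at most $\mathsf N(L_*\circ\mathcal P)$, and $L_*(1)\le1/(1-\lambda)$. Since $\varrho<\sqrt\lambda$, (14) bounds both by $C\mu_{2r}^{1/2r}$. Iterating (14) along the chain and including the bounded variables $u,v$ proves (13).

Powers of linear forms span the polynomials. Moreover, $1+t^{2d}\pm t^s$ is SOS for $s\le2d$, and $L^i\le L_0$ on squares. The dual feasible sets are therefore compact. They are nonempty, since any admissible trajectory gives a feasible point, with $L_*=0$ and $\zeta=1$ in (12). A closed convex program with a nonempty bounded set of optimizers has no duality gap [17, Thm. 30.4]. ∎

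These functionals need not come from measures. The third ingredient replaces them by actual distributions.

**Proposition 2 (Rounding).** *Let Assumptions 1 and 2 hold, and let $\mathcal C_d$ exceed a sufficiently large constant. For every feasible point of either dual, there are random vectors $Y_1,\dots,Y_k\in\mathbb R^{n+2m}$, independent of $w$, such that:*

*(a) $\mathbb E\operatorname{dist}(Y_j,\mathcal G)\le C/\mathcal C_d$ for all $j$;*

*(b) $|\mathbb EJ(\Pi Y_j)-\mathbb EJ(FY_{j+1}+w)|\le C/\mathcal C_d$ for $1\le j<k$ and every 1-Lipschitz $J$;*

*(c) $\sum_{i\ge1}L^i(1)\le\Pr\{FY_1+w\in\mathcal S\}+C/\mathcal C_d$;*

*(d) $\mathbb E|\Pi Y_k|\le C/\mathcal C_d+C\,L_k(|e|^4)^{1/4}$.*

*The constants do not depend on $b$.*

*Proof.* See Appendix II. ∎

*Proof of Theorem 1.* The lower inequalities follow from Proposition 1. Both programs have value at most one, so after enlarging $C$ we may assume that Proposition 2 applies. Fix a dual feasible point.

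By (c), its objective is at most $\mathbb E\bar J_0(FY_1)+C/\mathcal C_d$. On $\mathcal G$ we have $\bar J_{j-1}(Fy)\le J_j(\Pi y)$. Lemma 1, together with (a) and (b), therefore gives
$$\mathbb E\bar J_{j-1}(FY_j)\le\mathbb EJ_j(\Pi Y_j)+\frac{C\kappa^j}{\mathcal C_d},\qquad \mathbb EJ_j(\Pi Y_j)\le\mathbb E\bar J_j(FY_{j+1})+\frac{C\kappa^j}{\mathcal C_d}.$$
Summing along the chain yields
$$\sum_{i\ge1}L^i(1)\le\mathbb EJ_k(\Pi Y_k)+\frac C{\mathcal C_d}\le p_k+C\kappa^k\,\mathbb E|\Pi Y_k|+\frac C{\mathcal C_d}.$$

For (7), $L_k(|e|^4)=0$, so (d) and Lemma 2 prove (9).

For (8), $L_T(|e|^4)\le C$ by (13), so $\bar p_{T,d}\le p_T+C/\mathcal C_d+C\kappa^T$. For $k\ge T$, $p_k$ is the supremum of $\mathbb EJ_T(e_{k-T})$ over admissible inputs. Lemma 1 and (3) give $|p_k-p_T|\le C\kappa^T$, which proves (10). ∎

### C. Sharpness of the Rate

**Assumption 3 (Tails of type $\alpha$).** For some $\alpha>0$ and positive constants $c,C$, one has $f_w(w)\ge c\exp(-C|w|^\alpha)$ and $\mathbb E\exp(c|w|^\alpha)<\infty$.

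Define
$$\gamma_d(\alpha):=\sum_{r=1}^{2d}r^{-1/\alpha}\asymp\begin{cases}d^{1-1/\alpha},&\alpha>1,\\ \log(2d),&\alpha=1,\\ 1,&\alpha<1.\end{cases}$$

**Theorem 2 (Exact rate).** *Let Assumptions 1–3 hold. For every $b>0$ there are $c,C>0$ such that*
$$\frac{c}{\gamma_d(\alpha)}\le p_{k,d}-p_k\le\frac{C}{\gamma_d(\alpha)}\qquad\text{for all }k,d\ge1.$$
*The lower bound also holds for $\bar p_{T,d}-p_k$ when $k\ge T\ge1$. In particular, $p_{k,d}\to p_k$ if and only if $\alpha\ge1$.*

We use the weighted Markov–Bernstein inequality. For $\omega(t)=\exp(-c_2|t|^\alpha)$ with $c_2>0$, every univariate polynomial $P$ of degree at most $2d$ satisfies
$$\sup_t|P'(t)|\,\omega(t)\le C\gamma_d(\alpha)\sup_t|P(t)|\,\omega(t). \tag{15}$$
This is due to [18] for $\alpha\ge2$, to [19] for $1<\alpha<2$, and to [20] for $\alpha\le1$.

**Lemma 3.** *Let $\theta$ be a unit vector with $H_i\theta>0$ for some $i$. Let $r_0=\frac12\min_ib_i$ and $\mathcal D=\{x\perp\theta:|x|\le r_0\}$. Every $V\in\mathbb R[e]_{2d}$ with $V\ge\mathbf 1_{\mathcal S}$ satisfies*
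$$\int_{\mathbb R}(V-\mathbf 1_{\mathcal S})(x+t\theta)\,\omega(t)\,dt\ge\frac c{\gamma_d(\alpha)}\qquad\text{for all }x\in\mathcal D.$$

*Proof.* Write $\gamma=\gamma_d(\alpha)$ and $P(t)=V(x+t\theta)\ge0$. The line meets $\mathcal R$ in an interval that contains $[0,r_0]$, with right endpoint $t_0\le C$. We have $P(t_0)\ge1$. Let $\Lambda=\max P\omega$, attained at $t_1$.

Suppose first that $\Lambda\ge4/\omega(1)$. On the unit interval that starts at $t_1$ and points toward the origin, $\omega\ge\omega(1)\omega(t_1)$. There (15) gives $|P'|\le C\gamma P(t_1)$. Hence $P\ge P(t_1)/2$ on a subinterval of length $c/\gamma$. On that subinterval the integrand is at least $\omega(1)\Lambda/2-1\ge1$.

Otherwise, (15) gives $|P'|\le C\gamma$ on $[0,t_0]$. Then $P\ge1/2$ on $[t_0-c/\gamma,t_0)$, where $\mathbf 1_{\mathcal S}=0$ and $\omega\ge c$.

The integrand is nonnegative everywhere, so the claim follows in both cases. ∎

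*Proof of Theorem 2.* Assumption 3 gives $\mu_r^{1/r}\le Cr^{1/\alpha}$. Thus $\mathcal C_d\ge c\gamma_d(\alpha)$, and Theorem 1 gives the upper bound.

Take $\theta=H_1^\top$. By (3), $|f(e_{k-1},v_{k-1})|\le C$ with probability at least $1/2$. For $x\in\mathcal D$, the density of $e_k$ at $x+t\theta$ is therefore at least $c\,\omega(t)$, for a suitable $c_2$. This is uniform in $k$ and in the input. Integrating Lemma 3 over $\mathcal D$ gives
$$\mathbb EV_0(e_k)\ge\Pr\{e_k\in\mathcal S\}+c/\gamma_d(\alpha).$$
Apply Proposition 1 and take the supremum over inputs. ∎

**Remark 1.** No other use of the same moments has a better rate uniformly in time. Indeed $e_1=w$, and the moment vector of $w$ is interior to the moment cone. By Isii's duality theorem [21], the supremum of $\Pr\{w\in\mathcal S\}$ over laws with these moments equals the infimum of $\mathbb EV(w)$ over $V\in\mathbb R[e]_{2d}$ with $V\ge\mathbf 1_{\mathcal S}$. Under Assumption 3, Lemma 3 shows that this value is at least $p_1+c/\gamma_d(\alpha)$.

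Without Schur stability, the input limit can itself create heavy tails, even under Gaussian noise.

**Proposition 3 (Integrators).** *Let Assumption 2 hold, let $\mathcal R$ be bounded, and suppose that $p_\infty:=\limsup_kp_k<1$. If $A$ has the eigenvalue $1$, then*
$$\bar p_{T,d}\ge p_\infty+c/\log(2d)$$
*for all $T$, $d$ and $\lambda\in(0,1)$. If this eigenvalue has a Jordan block of size at least two, then $\bar p_{T,d}\ge p_\infty+c$.*

*Proof.* Let $A\theta=\theta$ with $|\theta|=1$. In the second case, choose $\theta$ so that $A\theta'=\theta'+\theta$ for some $\theta'$. Put $\alpha=1$ in the first case and $\alpha=1/2$ in the second.

Any point of $\mathcal R$ can be joined to $x+t\theta$, for $x\in\mathcal D$, by a path $(\xi_l)$ with $|\xi_{l+1}-A\xi_l|\le C$ and at most $C(1+|t|^\alpha)$ steps. The first step goes to zero and the last adds $x$. In between, use increments along $\theta$ in the first case. In the second case, $s$ increments $a\theta'$ followed by $s$ increments $-a\theta'$ lead from zero to $as^2\theta$.

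Since $f(e,v)-Ae$ is bounded, the transition density between the unit balls around consecutive path points is at least $c$. For large $k$ we also have $\Pr\{e_k\in\mathcal R\}\ge(1-p_\infty)/2$ for all inputs. The lower limit, as $k\to\infty$, of the density of $e_k$ at $x+t\theta$ is therefore at least $c\exp(-C|t|^\alpha)$, uniformly over inputs.

Take times along which $p_k\to p_\infty$, with a maximizing input for each. Proposition 1 gives $p\ge p_k+\mathbb E(V_0-\mathbf 1_{\mathcal S})(e_k)$. Fatou's lemma and Lemma 3 complete the proof. ∎

## IV. Saturation-Aware Stochastic MPC

### A. Constraint Tightening

Take $b=rh$ and write $p_k(r)$ for the corresponding probability. The exact homothetic tightening is
$$r_k:=\inf\{r>0:p_k(r)\le\varepsilon\}.$$
Fix $T\ge1$ with $\kappa^T\le1/\mathcal C_d$. Use program (7) for $k<T$ and program (8) for $k\ge T$. Call $r$ *certified* at time $k$ if that program has value below $\varepsilon$, and let $r_{k,d}$ be the infimum of the certified values.

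**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\mathcal X$ be bounded, and let $\mathcal C_d\to\infty$. For all sufficiently large $d$,*
$$0\le r_{k,d}-r_k\le C/\mathcal C_d\qquad\text{for all }k\ge1.$$
*Under Assumption 3 with $\alpha\ge1$, the difference is of exact order $1/\gamma_d(\alpha)$.*

*Proof.* By (3), $1-Cr\le p_k(r)\le C/r$. Hence all $r_k$ lie in some interval $[r_-,r_+]\subset(0,\infty)$.

The density of $e_k$ is uniformly bounded below on bounded sets, and its one-dimensional marginals are uniformly bounded above. Consequently,
$$c(r'-r)\le p_k(r)-p_k(r')\le C(r'-r),\qquad r_-\le r\le r'\le2r_+,$$
and $p_k(r_k)=\varepsilon$. Combine these inequalities with Theorems 1 and 2. The constant of Lemma 3 is uniform over this range of $r$. ∎

For Gaussian noise, an order $d$ proportional to $\eta^{-2}$ is thus necessary and sufficient to come within $\eta$ of the exact tightening.

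### B. Closed-Loop Properties

Choose certified values $\hat r_k$, constant for $k\ge T$, and set $\hat r_0=0$. At time $k$, minimize a cost that may depend on the measured state, subject to
$$\begin{aligned}&z_{0|k}=z_k,\qquad z_{i+1|k}=Az_{i|k}+Bv_{i|k},\qquad z_{N|k}\in\mathcal Z_f,\\ &v_{i|k}\in\mathcal V,\qquad Hz_{i|k}\le(1-\hat r_{k+i})h,\qquad0\le i<N.\end{aligned} \tag{16}$$

The terminal set $\mathcal Z_f$ is invariant under $A+BK_f$. Its points satisfy $K_fz\in\mathcal V$ and $Hz\le(1-\hat r_k)h$ for all $k\ge N$. Set $v_k=v_{0|k}$ for a measurably selected feasible solution. The initialization is that of indirect feedback [1]. The interpolating initialization of [4] changes (2) and is not covered.

**Proposition 4.** *If (16) is feasible at $k=0$, it is feasible at all times. The closed loop satisfies (1) for every disturbance covered by Proposition 1.*

*Proof.* Shift the previous solution and append $K_fz_{N|k}$. This candidate is feasible regardless of $w_k$. Saturation enforces the input limit. The nominal input is adapted, so Proposition 1 gives $He_k<\hat r_kh$ with probability at least $1-\varepsilon$ for $k\ge1$. On that event $Hx_k\le h$. ∎

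## V. Analytical Example

A delay line shows that the chain (6) cannot be omitted. The statement covers the base ellipsoids of [4] and the certificates of [5] of every degree.

**Proposition 5.** *For each $\eta\in(0,1/2)$ there is a Schur stable instance with nondegenerate Gaussian noise such that $\sup_kp_k\le\eta$ and the following holds. If a measurable function $V\ge\mathbf 1_{\mathcal S}$ satisfies*
$$\mathcal PV\le\lambda V+(1-\lambda)p\quad\text{on }\mathcal G$$
*for some $\lambda\in(0,1)$, then $p\ge1-2\eta$.*

*Proof.* Let $Ae=(0,e^{(1)},\dots,e^{(n-1)})$, $K=0$, and $\mathcal S=\{e^{(n)}\ge b\}$. Let $w\sim\mathcal N(0,\operatorname{diag}(1,s^2,\dots,s^2))$. With $\Phi$ the standard normal distribution function, choose successively:

- $b>0$ with $\Phi(b/2)\ge1-\eta$;
- $n$ with $\Phi(b+1)^n\le\eta$;
- $s>0$ with $ns^2\le\eta$.

The last coordinate has variance at most $1+\eta$, so $p_k\le\eta$.

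Iterating the drift inequality from a state $e$ gives
$$\mathbb EV(e_t)\le p+\lambda^t(V(e)-p). \tag{17}$$
We may assume $p<1-\eta$. If $e^{(j)}\ge b+1$, Chebyshev's inequality puts the state in $\mathcal S$ after $n-j$ steps with probability at least $1-\eta$. Then (17) forces $V(e)\ge1-\eta$.

For $t\ge n$, the coordinates of $e_t$ are independent centered Gaussians with variances at least one. Hence $\mathbb EV(e_t)\ge(1-\eta)^2$. Letting $t\to\infty$ in (17) proves the claim. ∎

On the same instance, Theorem 1 gives $\bar p_{T,d}\le\eta+Cd^{-1/2}+C\kappa^T$.

## VI. Conclusion

For Schur stable plants and disturbances satisfying Assumption 2 and Carleman's condition, moment information and SOS certificates recover the exact worst-case violation probabilities of the saturated error at all times. The excess is controlled by the partial Carleman sum. For tails of type $\alpha$ this rate cannot be improved, and convergence fails precisely when $\alpha<1$.

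These results concern the order of convergence. The constants have not been optimized, the semidefinite blocks have size up to $\binom{n+2m+d}{d}$, and no numerical study is reported. Joint design of the gain and the certificate remains open.

## Appendix I. A Polynomial Substitute for the Exponential

**Lemma 4.** *Let $M_0=1$, and let $\omega_r:=M_r/M_{r-1}$ satisfy $1\le\omega_1\le\dots\le\omega_s$. Suppose that $S:=\sum_{r=1}^s1/\omega_r\ge12$. There are $\Omega\ge S/12$ and a polynomial $q$ of degree less than $s$, with $q(0)=1$ and $q(-x)=\overline{q(x)}$ on $\mathbb R$, such that*
$$\|q(X)-\exp(\mathrm i\Omega X)\|_4\le\exp(-\Omega),\qquad\|q'(X)/\Omega-\mathrm iq(X)\|_4\le4\exp(-\Omega) \tag{18}$$
*for every real random variable $X$ with $\|(1+|X|)^r\|_4\le M_r$ for all $r\le s$.*

*Proof.* Put $s_0=\lfloor S/2\rfloor$, $t_r=1/(6\omega_r)$ and $\Omega=\sum_{r=s_0+1}^st_r$. Then $1\le S/12\le\Omega\le S/6$ and $s_0\ge\Omega$.

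Start from $q_{s_0}=1$. For $s_0<r\le s$, let $q_r$ be the Taylor polynomial of degree $r-1$ of $\exp(\mathrm it_rz)q_{r-1}(z)$. Set $q=q_s$. All coefficients in powers of $\mathrm iz$ are nonnegative, which gives the stated symmetry.

Write $q_{r-1}=\sum_ja_j(\mathrm iz)^j$ and $\beta_r=\sum_ja_jt_r^{r-j}/(r-j)!$. Applying Taylor's remainder formula term by term gives, for complex $z$,
$$|\exp(\mathrm it_rz)q_{r-1}(z)-q_r(z)|\le\exp(t_r|\operatorname{Im}z|)\,\beta_r|z|^r. \tag{19}$$

Let $[q_{r-1}]:=\sum_ja_j6^jM_j$. Since $M_l\le M_j\omega_r^{l-j}$ for $j\le l\le r$,
$$[q_r]+\beta_r6^rM_r=\sum_ja_j\sum_{l=j}^r\frac{t_r^{l-j}}{(l-j)!}6^lM_l\le\exp(6t_r\omega_r)[q_{r-1}]=\exp(1)[q_{r-1}].$$
Hence $\beta_r\le\exp(-s_0)2^{-r}/M_r$. Telescoping (19) now yields
$$|q(z)-\exp(\mathrm i\Omega z)|\le\exp\big(\Omega|\operatorname{Im}z|-\Omega\big)\sum_{r=1}^s\frac{|z|^r}{2^rM_r}.$$

Put $\Xi(x)=\sum_{r=1}^s(1+|x|)^r/(2^rM_r)$, so that $\|\Xi(X)\|_4\le1$. At a real point $x$, the error above is at most $\exp(-\Omega)\Xi(x)$. By Cauchy's estimate on the circle of radius $1/\Omega$ around $x$, its derivative is at most $3\Omega\exp(-\Omega)\Xi(x)$. These two bounds give (18). ∎

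## Appendix II. Proof of Proposition 2

Let $L\in\{L_0,\dots,L_k\}$ act on polynomials in $y\in\mathbb R^D$, and extend it to complex coefficients. For $L_0$ we have $D=n$, $y=e$ and $\Pi=I$. On polynomials of degree at most $d$, $\|P\|_L:=L(|P|^2)^{1/2}$ is a seminorm satisfying the Cauchy–Schwarz inequality.

**Step 1: Choice of the polynomial.** A positive semidefinite Hankel matrix with entries up to degree $2d$ has a representing measure for its entries up to degree $2d-1$ [22, Ch. 9]. For each $\theta$, there is thus a real random variable $X$ with $\mathbb EX^r=L((\theta^\top y)^r)$ for $r<2d$. We say that $X$ *represents* $\theta^\top y$.

If $|\theta|\le1$, then by (13) every such $X$ satisfies the hypothesis of Lemma 4 with
$$s=\lfloor(d-1)/2\rfloor,\qquad M_r=(1+c_1)^r\mu_{4r}^{1/4}.$$
The ratios $\omega_r$ are at least one, and they are nondecreasing by log-convexity of moments. The numbers $\mu_r^{-1/r}$ are nonincreasing and at most one. Carleman's inequality therefore gives
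$$S\ge\frac13\sum_{r=1}^sM_r^{-1/r}\ge\frac{\mathcal C_d-4}{12(1+c_1)}.$$
Lemma 4 provides $q$ and $\Omega\ge c\,\mathcal C_d$. Put $\delta=\exp(-\Omega)$. It suffices to prove (a)–(d) with $\Omega$ in place of $\mathcal C_d$.

**Step 2: Approximate characters.** For $|\xi|\le\Omega$, define
$$E_\xi(y):=q(\xi^\top y/\Omega),\qquad\chi_L(\xi):=L(E_\xi),\qquad\Delta_\xi:=(\nabla_\xi-\mathrm iy)E_\xi.$$
Then $\Delta_\xi=y\,\tilde q(\xi^\top y/\Omega)$, where $\tilde q=q'/\Omega-\mathrm iq$.

The polynomials $|q|^4$ and $|\tilde q|^4$ are univariate of degree less than $2d$. By Step 1 and (18),
$$L(|E_\xi|^4)\le16,\qquad L\big(|\tilde q(\xi^\top y/\Omega)|^4\big)\le(4\delta)^4.$$
Also $L(|y|^4)\le C$ by (13). The Cauchy–Schwarz inequality gives
$$\|E_\xi\|_L\le2,\qquad\|\Delta_\xi\|_L\le C\delta. \tag{20}$$

For $|\xi|,|\xi'|\le\Omega/2$, the terms in $\mathrm iy$ cancel in the derivative
$$\frac d{dt}L\big(E_{\xi+t\xi'}E_{(1-t)\xi'}\big)=\xi'^\top L\big(\Delta_{\xi+t\xi'}E_{(1-t)\xi'}-E_{\xi+t\xi'}\Delta_{(1-t)\xi'}\big).$$
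Integrating over $[0,1]$ and using $E_0=1$ yields
$$|L(E_\xi E_{\xi'})-\chi_L(\xi+\xi')|\le C\Omega\delta. \tag{21}$$
The same argument applies to each $L^i$, because $\|\cdot\|_{L^i}\le\|\cdot\|_{L_0}$.

**Step 3: Localization.** Fix a smooth, real, even function $a_0$ supported in $\{|\xi|<1/2\}$, with $\int a_0^2=1$. Put $a_l=-\mathrm i\partial_la_0$ for $1\le l\le D$. For $z\in\mathbb R^D$ and $0\le l\le D$, define
$$\psi_z^l(y):=(2\pi\Omega)^{-D/2}\int a_l(\xi/\Omega)E_\xi(y)\exp(-\mathrm i\xi^\top z)\,d\xi,\qquad\sigma_l(z):=L\big((\psi^l_z)^2\big).$$
Each $\psi^l_z$ is a real polynomial of degree less than $s$, whose coefficients are Schwartz functions of $z$. In particular, $\sigma_l\ge0$.

The convolution theorem gives
$$\hat\sigma_l(\eta)=\Omega^{-D}\int a_l(\xi/\Omega)\,a_l((\eta-\xi)/\Omega)\,L(E_\xi E_{\eta-\xi})\,d\xi.$$
Let $\Theta_l\ge0$ be the square of the real function $z\mapsto(2\pi)^{-D/2}\int a_l(\xi)\exp(-\mathrm i\xi^\top z)\,d\xi$. Then $\hat\Theta_l=a_l*a_l$, and $\Theta_0$ is a Schwartz probability density. By (21),
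$$\hat\sigma_l(\eta)=\hat\Theta_l(\eta/\Omega)\chi_L(\eta)+O(\Omega\delta)\quad\text{for }|\eta|\le\Omega, \tag{22}$$
and $\hat\sigma_l$ vanishes outside this ball. In particular, $\int\sigma_0=1+O(\Omega\delta)$.

For $0\le j\le k$, let $Y_j$ have density proportional to the function $\sigma_0$ built from $L_j$.

Write $\psi_z=\psi_z^0$ and $\tau(z):=L(|y-z|^2\psi_z^2)$. Integration by parts gives
$$(z_l-y_l)\psi_z=\frac{\psi_z^l}{\Omega}-\mathrm i(2\pi\Omega)^{-D/2}\int a_0(\xi/\Omega)(\Delta_\xi)_l\exp(-\mathrm i\xi^\top z)\,d\xi.$$
By Plancherel's theorem and (20),
$$\tau\le\frac2{\Omega^2}\sum_{l=1}^D\sigma_l+\tau',\qquad\tau'\ge0,\qquad\int\tau'\le C\delta^2,\qquad\int\tau\le\frac C{\Omega^2}. \tag{23}$$

**Step 4: Claims (d) and (a).** We have $|\Pi z|^2\sigma_0(z)\le2\tau(z)+2L(|\Pi y|^2\psi_z^2)$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\int L(|\Pi y|^2\psi_z^2)\,dz\le\sup_{|\xi|\le\Omega}L(|\Pi y|^2|E_\xi|^2)\le4L(|\Pi y|^4)^{1/2}.$$
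With (23), this proves (d). Replacing $\Pi$ by the identity shows that $\mathbb E|Y_j|^2\le C$.

Now let $j\ge1$ and $\sigma_0(z)>0$. On quadratics, the functional $P\mapsto L(\psi_z^2P)/\sigma_0(z)$ is normalized and nonnegative on squares and on the polynomials (4). It has a mean $\bar y=(\bar e,\bar v,\bar u)$ and a covariance $\Gamma\succeq0$, with
$$|\bar y-z|^2+\operatorname{Tr}\Gamma=\tau(z)/\sigma_0(z)=:\nu.$$
The box constraints are concave, so $\bar v\in\mathcal V$ and $\|\bar u\|_\infty\le1$. The other quadratics in (4) are at least $-C\nu$ at $\bar y$.

Put $t=K_l\bar e+\bar v_l$. The inequality $(t-\bar u_l)(\bar u_l-t')\ge-C\nu$ holds for $t'=\pm1$, and hence for $t'=\varphi(t)$. Adding the projection inequality $(t-\varphi(t))(\varphi(t)-\bar u_l)\ge0$ gives
$$(\bar u_l-\varphi(t))^2\le C\nu.$$
Thus $\operatorname{dist}(z,\mathcal G)^2\sigma_0(z)\le C\tau(z)$, and (23) proves (a).

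**Step 5: Claim (b).** Fix $0\le j<k$. Let $Z$ and $Z'$ have the densities $\Theta_0$ in the dimensions of $Y_j$ and $Y_{j+1}$. With all vectors independent, set
$$U=\Pi Y_j+FZ'/\Omega,\qquad U'=FY_{j+1}+w+\Pi Z/\Omega.$$
Their characteristic functions vanish unless $|\eta|\le\Omega$ and $|F^\top\eta|\le\Omega$.

For such $\eta$, let $X$ represent $\eta^\top Fy/\Omega$ under $L_{j+1}$, independently of $w$. By (11), $X+\eta^\top w/\Omega$ represents $\eta^\top e/\Omega$ under $L_j$. Applying (18) to both variables gives
$$\chi_{L_j}(\Pi^\top\eta)=\chi_{L_{j+1}}(F^\top\eta)\hat f_w(\eta)+O(\delta).$$
By (22), the characteristic functions of $U$ and $U'$ differ by $O(\Omega\delta)$. Their densities $f_U$ and $f_{U'}$ therefore differ uniformly by at most $C\Omega^{n+1}\delta$.

Use this bound on $\{|x|\le\Omega\}$ and the second moments outside that ball. This yields
$$\int(1+|x|)\,|f_U-f_{U'}|\,dx\le C\Omega^{2n+2}\delta+C/\Omega\le C/\Omega. \tag{24}$$
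Removing $Z$ and $Z'$ changes the expectation of a 1-Lipschitz function by at most $C/\Omega$. This proves (b).

**Step 6: Claim (c).** Take $L=L_0$ and a unit vector $\theta$. We first show that every slab $\mathcal B=\{z:t_0\le\theta^\top z\le t_0+1/\Omega\}$ satisfies
$$\int_{\mathcal B}\sigma_l\le C/\Omega\quad(0\le l\le n),\qquad\int_{\mathcal B}\tau\le C/\Omega^3. \tag{25}$$

Let $X$ represent $\theta^\top Fy$ under $L_1$, independently of $w$. Then $X'=X+\theta^\top w$ represents $\theta^\top e$ under $L_0$, and it has a bounded density by (3). By (18), $\chi_{L_0}(t\theta)=\mathbb E\exp(\mathrm itX')+O(\delta)$ for $|t|\le\Omega$.

The Fejér function $\Psi(x)=2\int_{-1}^1(1-|t|)\exp(\mathrm itx)\,dt$ is nonnegative, integrable, and at least one on $[0,1]$. Hence (22) gives
$$\begin{aligned}\int_{\mathcal B}\sigma_l&\le\int\Psi\big(\Omega(\theta^\top z-t_0)\big)\sigma_l(z)\,dz\\ &=\int\Theta_l(z)\,\mathbb E\Psi\big(\Omega(X'-t_0)+\theta^\top z\big)\,dz+O(\Omega\delta)\le C/\Omega.\end{aligned}$$
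The second bound in (25) follows from (23).

Put $\sigma^i(z)=L^i(\psi_z^2)\ge0$. These functions sum to $\sigma_0$, and $\int\sigma^i=L^i(1)+O(\Omega\delta)$ by (21).

For $i\ge1$ we have $L^i(\psi_z^2(H_ie-b_i))\ge0$. If $H_iz<b_i$, it follows that
$$(b_i-H_iz)\,\sigma^i(z)\le L^i\big(\psi_z^2H_i(e-z)\big)\le\sqrt{\sigma^i(z)\tau(z)}.$$
Thus $\sigma^i(z)\le\tau(z)/(b_i-H_iz)^2$.

Divide the half-space $\{H_iz<b_i\}$ into slabs of width $1/\Omega$. Use $\sigma^i\le\sigma_0$ on the slab next to the boundary, and the preceding bound on the others. By (25),
$$\int_{H_iz<b_i}\sigma^i\le\frac C\Omega+\sum_{l\ge1}\frac{\Omega^2}{l^2}\,\frac C{\Omega^3}\le\frac C\Omega.$$
Summing over $i$ gives
$$\sum_{i\ge1}L^i(1)\le\Pr\{Y_0\in\mathcal S\}+C/\Omega.$$

Finally, by (25) and (3), both $Y_0$ and $FY_1+w$ give mass at most $C(t+1/\Omega)$ to any slab of width $t$. The boundary of $\mathcal S$ lies in $n_c$ hyperplanes. Adding the independent vectors $FZ'/\Omega$ and $Z/\Omega$ therefore changes their probabilities of lying in $\mathcal S$ by at most $C/\Omega$. Inequality (24) with $j=0$ now gives
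$$\Pr\{Y_0\in\mathcal S\}\le\Pr\{FY_1+w\in\mathcal S\}+C/\Omega,$$
which proves (c). ∎
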